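# Adapting the Matrix or Adapting the Bin: Sharp Black-Box Bounds for Certifying Exponentially Many Models with Short XORs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hashing methods certify a lower bound on the model count of a formula by finding solutions that survive random parity constraints $Ax=b$. Kuck et al. [2019] improve such bounds in practice by adapting a sparse matrix $A$ to known solutions and by averaging over repetitions. We determine how far these ideas can go in the worst case, when the formula is accessed only through a SAT solver. Fix $0<\beta<\alpha<1$, and let the constraint length $k$ lie between a large constant and $\log^2 n$. To certify $2^{\beta n}$ models for every $n$-variable formula that has at least $2^{\alpha n}$, the optimal number of solver calls is, up to a constant factor,
$$\exp\Big(\big(\tfrac12\pm O(1/k)\big)\,\beta n\,(1-\alpha)^k\Big).$$
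The lower bound covers all adaptive algorithms. Independent random constraints attain it, because subcubes are asymptotically their worst case. Polynomially many exactly uniform samples save at most a polynomial factor in this bound as long as $b$ is uniform. In contrast, a single sample used to choose $b$ makes constant length and $n+1$ calls sufficient.

## 1 INTRODUCTION

The model count of a Boolean formula is the size of its solution set $S\subseteq\mathbb F_2^n$. When it cannot be computed, a lower bound can often be obtained by hashing [Gomes et al., 2006]. One adds $m$ parity constraints $Ax=b$ with uniform $b$ and calls a SAT solver. Whatever $A$ is, a solution is unlikely to survive unless $|S|$ is about $2^m$ or larger. Solvers prefer short constraints, but short constraints may eliminate every solution long before $m$ reaches $\log_2|S|$.

As an example, suppose that $\alpha n$ of the variables are free and the others are fixed, so that $S$ is a subcube. A constraint on $k$ random variables misses all the free ones with probability $(1-\alpha)^k$. It then eliminates all of $S$ with probability $1/2$. So $m$ constraints leave a solution with probability at most $\exp(-m(1-\alpha)^k/2)$. Zhao et al. [2016] used this example to show that independent sparse constraints need logarithmic length. The same obstruction limits sparse codes on the erasure channel [Sason and Urbanke, 2003].

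Kuck et al. [2019] propose two remedies. They use solutions already found to decide which variables should share a constraint, and they average over $K$ repetitions. They also ask what else can be done with the information in these solutions. The example leaves two questions open. Other sets might be much worse than subcubes, and better adaptation might avoid the obstruction altogether.

Existing guarantees suggest that other sets are worse. They rest on the variance of the number of surviving solutions [Ermon et al., 2014, Zhao et al., 2016, Achlioptas and Theodoropoulos, 2017, Meel and Akshay, 2020]. For constant-factor approximation, the necessary and sufficient lengths of Zhao et al. differ by a factor that grows like $\log(1/\alpha)$. Bogdanov and Guo [2013] show that this factor is unavoidable if the hash value must be nearly uniform, even when a third of the entropy is given up. For constant length, Dell and Lapinskas [2018], building on Calabro et al. [2008], count accurately with overhead $2^{O(n\log^2k/k)}$.

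We show that if the goal is to certify the exponent of an exponentially large count, to any fixed accuracy, the subcube calculation gives the true cost. No set is asymptotically worse for random constraints, and no black-box adaptation is asymptotically better. In particular, there is an all-or-nothing threshold at length
$$k^*=\frac{\ln n}{\ln\frac1{1-\alpha}}.$$
At any fixed multiple of $k^*$ larger than one, a single call certifies any fixed exponent $\beta<\alpha$. This holds even where the relative variance is $\exp(n^{\Omega(1)})$. At any fixed multiple smaller than one, polynomially many adaptive calls cannot guarantee any positive exponent.

We then ask what uniform samples from $S$ would be worth. Polynomially many samples do not move the threshold if they are used to choose $A$. One sample removes the threshold if it is used to choose $b$.

## 2 BACKGROUND

**Notation.** We write $\log$ for $\log_2$, $h$ for binary entropy, and $|z|$ for Hamming weight. Fix constants $0<\varepsilon<\alpha<1$. The constants $C$ and $k_0$, and those hidden in $O(\cdot)$, depend only on $\alpha$ and $\varepsilon$. In Sections 3 and 4 we assume
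$$k_0\le k\le\log^2 n, \tag{1}$$
with $k_0$ sufficiently large. This also forces $n$ to be large.

**Random Short Constraints.** A *random $k$-constraint* is an equation $a\cdot x=b$. Here $b$ is a uniform bit and $a=e_{i_1}+\dots+e_{i_k}$, for independent uniform indices $i_1,\dots,i_k\in[n]$. Its length is at most $k$, and for every $z\in\mathbb F_2^n$,
$$\mathbf E\,(-1)^{a\cdot z}=(1-2|z|/n)^k. \tag{2}$$
The *bin* $S_m$ is the set of points of $S$ that satisfy $m$ independent random $k$-constraints.

**Certifiers.** We use a black-box model in the tradition of Stockmeyer [1985]. Chakraborty et al. [2023] study such a model without a limit on constraint length. An algorithm receives $N\ge0$ elements of $S$, called *samples*, and makes at most $Q\ge1$ *calls*. A call consists of a system $Ax=b$ on the $n$ variables and a list of at most $Q+N$ blocked assignments. The solver returns an unblocked point of $S$ that satisfies the system, or reports that there is none. Calls may depend on the samples and on all earlier answers. Other computation is free.

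The algorithm is an *$(\alpha,\ell)$-certifier* if the following hold for every correct solver.

- *Soundness.* If $|S|<2^\ell$, it accepts with probability at most $1/4$, whichever samples it receives.
- *Completeness.* If $|S|\ge2^{\alpha n}$ and the samples are independent and uniform on $S$, it accepts with probability at least $3/4$.

As in Kuck et al., the quality of the samples affects only the tightness of the bound. A certifier has *uniform bins* if each call either repeats an earlier pair $(A,b)$, or first chooses $A$ and then draws a fresh uniform $b$.

Algorithm 2 of Kuck et al. fits this model with $N=0$, since it obtains its solutions from the solver. We let it accept when its output is at least $2^\ell$. Their Proposition 2 gives soundness when the failure probability is set to at most $1/4$.

Our contributions are the following.

1. We determine the worst-case probability that a random bin is nonempty, including the leading constant in its exponent (Theorem 1).
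2. We show that non-adaptive repetition is optimal to the same precision (Theorem 2).
3. We construct a certifier with constant-length constraints that needs only one sample (Theorem 3).

## 3 SUBCUBES ARE THE WORST CASE

**Theorem 1.** *Assume (1). For every $S\subseteq\mathbb F_2^n$ with $|S|\ge2^{\alpha n}$ and every $m\le\log|S|-\varepsilon n$,*
$$\Pr\Big[|S_m|\ge|S|\,2^{-m-3n/k^3}\Big]\ \ge\ \exp\Big(-\big(\tfrac12+\tfrac Ck\big)m(1-\alpha)^k-\tfrac Ck\Big).$$
*If $S$ is a subcube of dimension $\lceil\alpha n\rceil$, then*
$$\Pr[S_m\neq\emptyset]\le\exp\Big(-\big(\tfrac12-\tfrac Ck\big)m(1-\alpha)^k\Big).$$
*(See Appendix for a proof.)*

**Why the Bin Does Not Freeze.** We add the constraints one at a time, as Bogdanov and Rosen [2011] do for sparse extraction. A constraint can empty the bin only if its left-hand side is constant on the bin. Judged by size alone, the bin after $j$ steps could be a subcube of dimension $\alpha n-j$. The last constraints would then be far more dangerous than the first.

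The main step is to rule this out. A tuple of about $\sqrt k$ random points of $S$ already varies in almost $\alpha n$ coordinates, except with exponentially small probability. For tuples this short, random $k$-constraints behave almost like dense ones. It follows that every large part of the bin still varies in almost $\alpha n$ coordinates, even after the bin has shrunk to about $2^{\varepsilon n}$ points. The last constraint is therefore essentially no more dangerous than the first.

**Remark 1.** The variance does not detect this behavior. Let $S$ consist of all vectors of weight $n/8$, so that $|S|\ge2^{0.54n}$ for large $n$. Take $k=\lceil1.1\log n\rceil$ and $m=\lfloor0.49n\rfloor$. Theorem 1 with $\alpha=1/2$ shows that $S_m$ is nonempty with probability $1-o(1)$.

By Chebyshev's inequality, two random points $x,y\in S$ satisfy $1-2|x+y|/n=9/16+O(n^{-1/2})$ with probability at least $1/2$. Since $1.1\log(16/9)<0.92$, equation (2) gives, for large $n$,
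$$\frac{\mathbf E|S_m|^2}{(\mathbf E|S_m|)^2}=\mathbf E_{x,y}\Big(1+(1-2|x+y|/n)^k\Big)^m\ge\exp(n^{0.08}).$$
Variance reduction would call for about this many repetitions, although one is enough.

**Upper Bounds.** Let $m=\lfloor(\alpha-\varepsilon)n\rfloor$, and let $P$ be the probability guaranteed by Theorem 1. Draw $\lceil\ln(1/\Delta)/P\rceil$ independent bins and announce $|S|<2^{\alpha n}$ if all are empty. A false announcement has probability at most $\Delta$. Theorem 1 of Kuck et al. instead requires the number of repetitions to exceed 16 times the relative variance. Allowing a slack of $2^{\varepsilon n}$ in the bound removes that requirement.

## 4 THE LIMIT OF ADAPTATION AND REPETITION

Given $\ell$, say that a call is *$k$-sparse* if every row of $A$ has at most $k$ ones, or if $A$ has at most $k\ell$ ones in total. The second alternative lets us treat matrices of a prescribed density.

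**Theorem 2.** *Assume (1), let $\sqrt n\le\ell\le(\alpha-\varepsilon)n$, and put $\lambda=\ell(1-\alpha)^k$.*

*(a) There is an $(\alpha,\ell)$-certifier that takes no samples, uses only independent random $k$-constraints, and has*
$$Q\le3\exp\big((\tfrac12+\tfrac Ck)\lambda\big).$$

*(b) Consider any $(\alpha,\ell)$-certifier whose calls are $k$-sparse. If it takes no samples, or if it has uniform bins, then*
$$Q\,(N+1)^2\ge\tfrac1{32}\exp\big((\tfrac12-\tfrac Ck)\lambda\big).$$

*(See Appendix for a proof.)*

When $N=0$, part (b) allows both $A$ and $b$ to be chosen adaptively. It thus covers any use of marginals, correlations or other statistics of the solutions found, and any way of aggregating repetitions.

**Hiding the Free Variables.** The hard instance consists of a few parallel subcubes and a much smaller random background set. Hiding a planted structure in a random background is a standard device in query lower bounds; see, for example, Dell et al. [2022]. The solver answers every call of low rank from the background, which reveals nothing about the subcubes. A call of high rank must therefore meet a subcube by luck. We show that overlaps between constraints do not improve its chances, and this gives the constant $1/2$.

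**Length and Density.** Call a certifier *standard* if it takes no samples, or takes polynomially many and has uniform bins. Let $\kappa^*=1/\ln\frac1{1-\alpha}$.

**Corollary 1.** *Fix $0<\beta<\alpha$ and $\kappa>0$, and allow constraints of length at most $\lceil\kappa\ln n\rceil$. Let $n$ be large. If $\kappa>\kappa^*$, there is an $(\alpha,\beta n)$-certifier with one call and no samples. If $\kappa<\kappa^*$, the optimal number of calls for a standard $(\alpha,\beta n)$-certifier is $\exp(\Theta(n^{1-\kappa/\kappa^*}))$.*

The matrices of Kuck et al. have $dn$ ones, with $d$ between $1$ and $1.7$ in their experiments. Our results give the best worst-case guarantee at any fixed density.

**Corollary 2.** *Fix $d>0$ and $0<\zeta<1$, allow matrices with at most $dn$ ones, and put*
$$\ell^*=d\,\ln\!\Big(\frac1{1-\alpha}\Big)\frac n{\ln n}.$$
*For large $n$, there is an $(\alpha,(1-\zeta)\ell^*)$-certifier with one call and no samples. Every standard $(\alpha,(1+\zeta)\ell^*)$-certifier needs $\exp(n^{\Omega(1)})$ calls. (Both corollaries are proved in the Appendix.)*

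At fixed density, adaptation and polynomially many repetitions therefore improve the worst-case certified value of $\log|S|$ by only a factor $1+o(1)$.

## 5 ADAPTING THE BIN

Theorem 2 leaves one possibility, which is to use samples to choose $b$. Given a solution $x$, set $b=Ax$. The bin is now nonempty, and we ask whether it contains a second solution far from $x$. Solutions close to $x$ prove nothing, since short constraints often fail to separate them from $x$. Algorithm 1 removes them with constraints of length one.

Hashing a sample to learn about the size of a set goes back to the protocols of Fortnow [1987] and Aiello and Håstad [1991]. Achlioptas and Theodoropoulos [2017] and Boreale and Gorla [2019] exploit the role of Hamming distance in sparse hashing. We combine these ideas to show that the restriction in Theorem 2(b) is necessary.

---

**Algorithm 1** Lower Bound from One Sample

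**Inputs:** A solution $x\in S$, a target $\ell$, and parameters $\varepsilon,\delta,k$

1. Set $m=\lceil\ell+\varepsilon n/2\rceil$ and $F=\emptyset$.
2. Let the rows of $A$ be the left-hand sides of $m$ independent random $k$-constraints.
3. Ask for $y\in S\setminus\{x\}$ with $Ay=Ax$ and $y_i=x_i$ for all $i\in F$.
4. If there is none, **reject**. If $|x+y|>\delta n$, **accept**.
5. Add to $F$ a coordinate where $x$ and $y$ differ, and return to line 3.

---

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are constants $\delta$ and $k$ such that the following holds for large $n$ and all $0\le\ell\le(1-\varepsilon)n$. Algorithm 1 makes at most $n+1$ calls, and:*

*(i) If $|S|<2^\ell$, it accepts with probability $2^{-\Omega(n)}$, for every $x\in S$.*

*(ii) If $x$ is drawn from any distribution on $S$ that gives each point probability at most $2^{-\ell-\varepsilon n}$, it rejects with probability $2^{-\Omega(n)}$.*

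*In particular, it is an $(\alpha,\ell)$-certifier with $N=1$ whenever $\ell\le(\alpha-\varepsilon)n$. (See Appendix for a proof.)*

**Remark 2.** Kuck et al. treat the solver's answers as approximately uniform samples, while noting that short constraints give no such guarantee. In the worst case, even very weak samples are out of reach. Suppose that polynomially many calls of length at most $\kappa\ln n$, with $\kappa<\kappa^*$, produced a solution of min-entropy $\Omega(n)$ for every solver and every $S$ with $|S|\ge2^{\alpha n}$. Passing this solution to Algorithm 1 would give a certifier without samples, contradicting Corollary 1.

## 6 CONCLUSIONS

For exponentially large solution sets, the black-box cost of certifying a lower bound with short parity constraints is governed by $\ell(1-\alpha)^k$. Independent repetition attains this cost, and adaptation does not change its leading term. Samples can change it drastically when they determine the bin.

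These results are asymptotic and concern the worst case, so they are consistent with the gains that Kuck et al. observe on benchmarks. We have not optimized $k_0$. The lower bound uses an adversarial solver and instances that need not have small formulas. It does not apply to algorithms that inspect the formula or add auxiliary variables. It would be interesting to know whether Theorem 1 holds for biregular matrices, and how far its slack $\varepsilon n$ can be reduced.

## 7 Appendix

We use two standard estimates for $0<u\le1/2$. A Hamming ball of radius $un$ has at most $2^{h(u)n}$ points, and $2u\le h(u)\le u\log(e/u)$.

### 7.1 Proof of Theorem 1

Let $H=\log|S|$. Fix $\delta\in(0,1/2)$ with $h(\delta)\le\varepsilon/4$, and put
$$\theta=(1-2\delta)^k,\qquad\gamma=k^{-2},\qquad\eta=k^{-3},\qquad t=\lceil\sqrt k\rceil.$$
Both $\theta$ and $2^t\theta$ decay exponentially in $k$. By (1), $\eta n\ge n/\log^6n$.

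A vector $z$ is *spread* if $\delta n\le|z|\le(1-\delta)n$. At most $2^{\varepsilon n/4+1}$ vectors are not spread. By (2), every spread vector satisfies $|\mathbf E(-1)^{a\cdot z}|\le\theta$.

The *width* of a set or tuple of points is the number of coordinates that are not constant on it. The set or tuple is *narrow* if its width is at most $H-\gamma n$.

**Lemma 1.** *A tuple $(x^0,\dots,x^t)$ of independent uniform points of $S$ is narrow with probability at most $t2^{-\gamma n/2}$.*

*Proof.* Let $w_s$ be the width of $(x^0,\dots,x^s)$, and let $g_s=(H-w_s)/n$. Then $1\ge g_0\ge g_1\ge\cdots$. Put $\rho=1/(8\log k)$. For $\gamma\le g\le1$,
$$h(\rho g)\le\rho g\log(8ek^2\log k)\le g/2.$$

Condition on $x^0,\dots,x^s$, and suppose that $g_s\ge\gamma$. A point that raises the width by at most $\rho g_sn$ differs from $x^0$ in at most that many of the currently constant coordinates. The number of such points is at most
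$$2^{w_s+h(\rho g_s)n}\le2^{H-g_sn/2}\le|S|\,2^{-\gamma n/2}.$$
So, except with probability $t2^{-\gamma n/2}$, every $s<t$ with $g_s\ge\gamma$ has $g_{s+1}\le(1-\rho)g_s$.

In that case the tuple is not narrow. Otherwise every $g_s$ would be at least $\gamma$, giving $\gamma\le g_t\le e^{-\sqrt k/(8\log k)}<\gamma$. $\square$

Let $E_j$ be the event that $S_j$ has a narrow subset of size at least $2^{H-j-4\eta n}$. The event $E_0$ is impossible, since a narrow set has at most $2^{H-\gamma n}$ points and $\gamma>4\eta$.

**Lemma 2.** *For $1\le j\le m$, we have $\Pr[E_j]\le2^{-\gamma n/4}$.*

*Proof.* Call $(x^0,\dots,x^t)$ *generic* if $z_J=\sum_{s\in J}(x^s+x^0)$ is spread for every nonempty $J\subseteq[t]$. All points of a generic tuple satisfy one random constraint with probability
$$\frac12\cdot2^{-t}\sum_{J\subseteq[t]}\mathbf E(-1)^{a\cdot z_J}\le2^{-(t+1)}(1+2^t\theta).$$
By Lemma 1, the expected number of narrow generic tuples in $S_j$ is at most
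$$t\,2^{-\gamma n/2}\,2^{(t+1)(H-j)}(1+2^t\theta)^n.$$

Suppose that a set $B$ witnesses $E_j$. Since $H-j\ge\varepsilon n$, we have $|B|\ge2^{\varepsilon n/2}$. For $s\in J$, the vector $z_J$ is an injective function of $x^s$ when the other points are fixed. A uniform tuple from $B$ therefore fails to be generic with probability at most $2^t2^{\varepsilon n/4+1}/|B|\le1/2$. Every tuple from $B$ is narrow. So $S_j$ contains at least $\frac12\,2^{(t+1)(H-j-4\eta n)}$ narrow generic tuples.

Markov's inequality now gives
$$\Pr[E_j]\le2t\,2^{-\gamma n/2+4(t+1)\eta n}(1+2^t\theta)^n\le2^{-\gamma n/4}.$$
The last step holds because $(t+1)\eta$, $2^t\theta$ and $\log(2t)/n$ are all $o(\gamma)$ as $k\to\infty$. $\square$

**Lemma 3.** *Suppose that $|B|\ge2^{\varepsilon n/2}$ and that $B$ has no narrow subset of size at least $|B|2^{-\eta n}$. Then the left-hand side of a random $k$-constraint is constant on $B$ with probability at most*
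$$q=(1-\alpha+\gamma)^k+\frac1{kn}.$$

*Proof.* Fix $x^0\in B$, and let $W$ be the linear span of $B+x^0$. Let $\varphi_i$ be the $i$-th coordinate, viewed as a linear functional on $W$. The left-hand side is constant on $B$ exactly when
$$\varphi_{i_1}+\dots+\varphi_{i_k}=0. \tag{3}$$

Let $U$ be the span of the functionals that occur at least $1/\eta$ times among $\varphi_1,\dots,\varphi_n$. Then $\dim U\le\eta n$. Partition the points $x\in B$ by the values that the members of $U$ take at $x+x^0$. The largest class has at least $|B|2^{-\eta n}$ points, so it is not narrow. Every coordinate $i$ with $\varphi_i\in U$ is constant on that class. Hence there are at most $n-H+\gamma n\le(1-\alpha+\gamma)n$ such coordinates.

Choose $I\subseteq[n]$ so that $(\varphi_i)_{i\in I}$ is a basis of the dual of $W$. Then $|I|=\dim W\ge\varepsilon n/2$. We cover the event (3) by three cases.

*All $k$ functionals lie in $U$.* This has probability at most $(1-\alpha+\gamma)^k$.

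*Some functional lies outside $U$, and at most three of the $k$ positions have an index in $I$.* Fix the position of a functional outside $U$. At most three of the other $k-1$ indices lie in $I$ with probability at most $4k^3(1-\varepsilon/2)^{k-4}$. Given those indices, (3) prescribes the remaining functional. If it is outside $U$, fewer than $1/\eta=k^3$ indices realize it. Summing over the $k$ positions, this case contributes at most
$$4k^7(1-\varepsilon/2)^{k-4}/n\le1/(2kn).$$

*At least four positions have an index in $I$.* Condition on the set of these positions, and on all indices except those in the first four such positions. The four remaining indices are independent and uniform on $I$. By linear independence, (3) prescribes which elements of $I$ occur an odd number of times among them. At most $3|I|^2$, $12|I|$ or $24$ quadruples qualify, according as the prescribed set has size $0$, $2$ or $4$. This case contributes at most $24/|I|^2\le1/(2kn)$. $\square$

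*Proof of Theorem 1.* We follow a subset of the bin, chosen so that no parity is almost constant on it without being constant.

Call a nonempty set *balanced* if every linear form either is constant on it or takes each value on at least an $\eta$ fraction of it. To *trim* a set, repeatedly choose a violating form by a fixed rule and delete the points where it takes its rarer value. Each deletion keeps at least a $1-\eta$ fraction of the points and lowers the affine dimension. So trimming ends with a nonempty balanced set.

Let $B_0$ be the result of trimming $S$. For $j\ge1$, let $B_j'$ be the part of $B_{j-1}$ that satisfies the $j$-th constraint. Let $B_j$ be the result of trimming $B_j'$, with $B_j=\emptyset$ if $B_j'=\emptyset$. Then $B_j\subseteq S_j$. Define
$$Y_j=\prod_{i=1}^j\frac{|B_{i-1}|}{2|B_i'|}$$
if $B_j\ne\emptyset$, and $Y_j=0$ otherwise. The affine dimension never increases, so the entire process makes at most $n$ deletions. Since $(1-\eta)^n\ge2^{-2\eta n}$, a nonempty $B_j$ satisfies
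$$|B_j|\ge2^{H-j-2\eta n}/Y_j.$$

Let $G_j$ be the event that, for every $i\le j$, the set $B_i$ is nonempty, $Y_i\le2^{\eta n}$, and $E_i$ does not occur. Then $\Pr[G_0]=1$. On $G_j$ we have
$$|B_j|\ge2^{H-j-3\eta n}\ge2^{\varepsilon n/2}. \tag{4}$$
It suffices to bound $\Pr[G_m]$ from below.

Condition on any first $j-1$ constraints for which $G_{j-1}$ holds, and write $B=B_{j-1}$. By (4) and the failure of $E_{j-1}$, Lemma 3 applies to $B$. The set $B_j$ is empty only if the new left-hand side is constant on $B$ and the right-hand side takes the other value. This has conditional probability at most $q/2$.

Next we bound $Y_j$. Let $\xi(a)=\mathbf E_{x\in B}(-1)^{a\cdot x}$. Separating spread from non-spread differences gives
$$\mathbf E_a\,\xi(a)^2=\mathbf E_{x,y\in B}\mathbf E_a(-1)^{a\cdot(x+y)}\le\theta+2^{1-\varepsilon n/4}\le2\theta,$$
where the last step uses (1). If $a\cdot x$ is not constant on $B$, balance gives $1-\xi^2\ge2\eta$. Averaging over the right-hand side,
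$$\mathbf E_b\frac{Y_j}{Y_{j-1}}=\frac12\Big(\frac1{1+\xi}+\frac1{1-\xi}\Big)=\frac1{1-\xi^2}\le1+\frac{\xi^2}{2\eta}.$$
If $a\cdot x$ is constant on $B$, this average is $1/4$. Induction therefore gives $\mathbf E[Y_j\mathbf 1_{G_{j-1}}]\le(1+\theta/\eta)^j$. By Markov's inequality,
$$\Pr[G_{j-1}\text{ and }Y_j>2^{\eta n}]\le e^{\theta n/\eta}2^{-\eta n}\le2^{-\eta n/2}.$$

Combining these two bounds with Lemma 2,
$$\Pr[G_j]\ge(1-q/2)\Pr[G_{j-1}]-2\cdot2^{-\eta n/2}.$$
Hence
$$\Pr[G_m]\ge(1-q/2)^m-2n\,2^{-\eta n/2}.$$
Since $q\le\eta/4$, the first term is at least $2^{-qn}\ge2^{-\eta n/4}$. The second term is then at most $1/k$ times the first. Moreover,
$$\ln(1-q/2)\ge-\tfrac q2(1+q),\qquad mq\le(1+O(1/k))\,m(1-\alpha)^k+1/k.$$
These estimates and (4) prove the first claim.

For the second claim, let $p=\lceil\alpha n\rceil/n$. Each constraint independently misses all free coordinates and has the wrong right-hand side with probability $(1-p)^k/2$. So $\Pr[S_m\neq\emptyset]\le\exp(-m(1-p)^k/2)$. Finally, $(1-p)^k\ge(1-O(k/n))(1-\alpha)^k$, and $k/n\le1/k$. $\square$

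### 7.2 Proof of Theorem 2

*Proof of (a).* Put $m=\lceil\ell+2\lambda+4\rceil$. Then $m=(1+O(1/k))\ell$ and $m\le(\alpha-\varepsilon/2)n$. Apply Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$. After enlarging $C$ and $k_0$, a bin is nonempty with probability at least $\frac34e^{-(1/2+C/k)\lambda}$ whenever $|S|\ge2^{\alpha n}$.

Query $K=\lceil2e^{(1/2+C/k)\lambda}\rceil$ independent bins, and accept if any is nonempty. A set of size at least $2^{\alpha n}$ is rejected with probability at most $e^{-3/2}<1/4$. A set of size less than $2^\ell$ is accepted with probability at most
$$K2^{\ell-m}\le3e^\lambda4^{-\lambda}/16<1/4.\qquad\square$$

For part (b), write $A_R$ for the submatrix of $A$ whose columns lie in $R$.

**Lemma 4.** *Let $A\in\mathbb F_2^{u\times n}$ have rows of weights $k_1,\dots,k_u$. Let $pn$ be an integer, and let $R$ be a uniform subset of $[n]$ of that size. Then*
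$$\mathbf E\,2^{\operatorname{rank}(A_R)-u}\le2\prod_{j=1}^u\Big(1-\tfrac12(1-p)^{k_j}\Big).$$

*Proof.* First retain each column independently with probability $p$. Replace one column $v$ by the unit vectors $e_j$ with $v_j=1$, each retained independently with probability $p$. We claim that this cannot decrease $\mathbf E\,2^{\operatorname{rank}}$.

Condition on the span $V$ of all other retained vectors. If $v\in V$, the original column contributes nothing. Otherwise it raises the rank by one with probability $p$. In that case at least one of the replacing unit vectors is outside $V$. So the replacements raise the rank by at least one with probability at least $p$. This proves the claim.

Replace all columns in turn. There are now $k_j$ copies of $e_j$, and the rank is the number of $j$ for which some copy is retained. The expectation of $2^{\operatorname{rank}-u}$ is exactly the product in the statement.

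To pass to sets of fixed size, note that the expectation conditioned on $|R|$ is nondecreasing in $|R|$. When a binomial distribution has an integer mean, that mean is a median [Kaas and Buhrman, 1980]. So independent retention gives $|R|\ge pn$ with probability at least $1/2$, which accounts for the factor 2. $\square$

*Proof of (b).* We may assume that $Q(N+1)^2\le e^\lambda$, since otherwise the claim holds.

**The background.** Let $L=Q+N+n^2$ and $r=\lfloor\ell-\log(64L)\rfloor$. By (1) and $\ell\ge\sqrt n$,
$$0\le\ell-r=O(\lambda+\log n)=O(\ell/k^2). \tag{5}$$
Form a set $T$ by including each point independently with probability $16L\,2^{r-n}$. An affine subspace of codimension at most $r$ contains at least $16L$ points of $T$ in expectation. By the Chernoff bound, it contains fewer than $8L$ with probability at most $e^{-2L}\le e^{-2n^2}$. There are at most $2^{n(n+1)}$ affine subspaces. Also $\mathbf E|T|\le2^{\ell-2}$, so $|T|\le2^{\ell-1}$ with probability at least $1/2$.

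We can therefore fix $T$ of size at most $2^{\ell-1}$ that has more than $Q+N$ points in every affine subspace of codimension at most $r$.

**The two instances.** Let $p=\lceil\alpha n\rceil/n$ and $M=4(N+1)^2$. Independently choose a uniform set $R\subseteq[n]$ of size $pn$ and uniform points $z_1,\dots,z_M\in\mathbb F_2^n$. Let $\Gamma_i$ be the subcube through $z_i$ whose free coordinates are $R$. Define
$$S^-=T\cup\{z_1,\dots,z_N\},\qquad S^+=T\cup\Gamma_1\cup\dots\cup\Gamma_M.$$
Then $|S^+|\ge2^{\alpha n}$. Since $N\le e^\lambda<2^{\ell-1}$, we also have $|S^-|<2^\ell$.

On either instance, the solver returns the lexicographically first admissible point of $T$ if there is one. Otherwise it returns the first admissible point of the instance, if any. Run the certifier on both instances with the same coins and the same samples $z_1,\dots,z_N$. By soundness, the run on $S^-$ accepts with probability at most $1/4$.

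**The samples are nearly uniform on $S^+$.** The subcubes are pairwise disjoint, except with probability at most $M^22^{-(1-p)n}$. Condition on $R$ and on the unordered collection of $M$ disjoint subcubes. The samples are then uniform points of $N$ subcubes drawn without replacement.

Independent uniform samples from $S^+$ have this same law, conditioned on lying in distinct subcubes. That condition fails with probability at most $N2^{\ell-pn}+N^2/(2M)$. So, jointly with the instance, our samples are within total variation distance
$$M^22^{-(1-p)n}+N2^{-\varepsilon n}+\tfrac18\le\tfrac14$$
of independent uniform ones. Here we used $N\le M\le4e^\lambda$ and $\lambda\le n(1-\alpha)^{k_0}$.

By completeness, the run on $S^+$ accepts with probability at least $1/2$. The two runs therefore differ with probability at least $1/4$.

**The runs rarely differ.** An inconsistent system receives the same answer on both instances. So does a consistent system of rank at most $r$, because it is answered from $T$. So does any system that has no solution in any $\Gamma_i$. Hence the runs can differ only if the run on $S^-$ submits a system of rank greater than $r$ that has a solution in some $\Gamma_i$.

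The run on $S^-$ is independent of $R$. Consider a call in this run that introduces a new system, of rank $u>r$. Choose $u$ independent rows by a fixed rule depending only on $A$, and write the subsystem as $A'x=b'$. It has a solution in $\Gamma_i$ exactly when $b'+A'z_i$ lies in the column space of $A'_R$.

Given $A'$ and $R$, the vector $b'+A'z_i$ is uniform. If $N=0$, this holds because $z_i$ is uniform and independent of the run, and $A'$ has full row rank. With uniform bins, it holds because $b'$ is fresh and uniform. The conditional probability of a solution in $\Gamma_i$ is thus $2^{\operatorname{rank}(A'_R)-u}$.

The call is $k$-sparse, so the average row weight of $A'$ is at most $\max\{k,k\ell/u\}\le k\ell/r$. By (5), this is $k+O(1/k)$. Convexity and (5) give
$$\sum_{j=1}^u(1-p)^{k_j}\ge r(1-p)^{k\ell/r}\ge(1-O(1/k))\lambda.$$
Apply Lemma 4, and take a union bound over at most $Q$ systems and $M$ subcubes:
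$$\tfrac14\le2QM\exp\big(-(\tfrac12-O(1/k))\lambda\big).$$
Substituting $M=4(N+1)^2$ proves the claim. $\square$

### 7.3 Proofs of Corollaries 1 and 2

Consider the test that queries one bin with $m=\lceil\ell\rceil+2$ random $k$-constraints, and accepts if the bin is nonempty. It is sound by Markov's inequality. In the range of Theorem 1, it is complete for large $n$ whenever $k\to\infty$ and $m(1-\alpha)^k\to0$.

For Corollary 1, take $\varepsilon=(\alpha-\beta)/2$, $\ell=\beta n$ and $k=\lceil\kappa\ln n\rceil$. Then $\lambda=\Theta(n^{1-\kappa/\kappa^*})$. If $\kappa>\kappa^*$, the one-call test applies. If $\kappa<\kappa^*$, apply both parts of Theorem 2. The polynomial factor $(N+1)^2$ is absorbed in the exponent.

For Corollary 2, take $\varepsilon=\alpha/2$. When $\ell=(1-\zeta)\ell^*$, use the one-call test with $k=\lfloor dn/m\rfloor$. Its matrix has at most $dn$ ones. For large $n$ we have $k\ge(1+\zeta)\kappa^*\ln n$, so $m(1-\alpha)^k\le n^{-\zeta}$.

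When $\ell=(1+\zeta)\ell^*$, put $k=\lceil dn/\ell\rceil$. Every allowed call is then $k$-sparse, and
$$\lambda\ge(1-\alpha)\,\ell\,n^{-1/(1+\zeta)}=n^{\zeta/(1+\zeta)-o(1)}.$$
Theorem 2(b) finishes the proof. $\square$

### 7.4 Proof of Theorem 3

Choose $\delta\in(0,1/4)$ with $h(2\delta)\le\varepsilon/8$, so that $2\delta\le\varepsilon/16$. Choose an odd $k$ with $(1-2\delta)^k\le\varepsilon/16$. Every call except the last adds a new coordinate to $F$, so there are at most $n+1$ calls.

For large $n$ we have $m\le n$. Since $k$ is odd, (2) shows that every $z$ with $|z|>\delta n$ satisfies
$$\Pr[Az=0]\le2^{-m}(1+\varepsilon/16)^m\le2^{-m+\varepsilon n/8}. \tag{6}$$

*(i)* Acceptance requires some $y\in S$ with $|x+y|>\delta n$ and $A(x+y)=0$. By (6), this has probability at most $2^{\ell-m+\varepsilon n/8}\le2^{-3\varepsilon n/8}$.

*(ii)* By (6) and $m\ge\varepsilon n/2$, the kernel of $A$ contains a vector with weight in $(\delta n,2\delta n]$ with probability at most
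$$2^{h(2\delta)n-m+\varepsilon n/8}\le2^{-\varepsilon n/4}.$$
Fix a matrix $A$ with no such vector. The sum of two kernel vectors of weight at most $\delta n$ has weight at most $2\delta n$, and hence at most $\delta n$. These vectors therefore form a subspace.

Let $Z$ be the union of their supports. A uniform vector of the subspace has expected weight $|Z|/2$, so $|Z|\le2\delta n$. The set $Z$ depends only on $A$, and every coordinate added on line 5 belongs to it.

If the algorithm rejects, then $x$ is the only point of $S$ with its value of $(Ax,x_F)$. Since $F\subseteq Z$, it is also the only point with its value of $(Ax,x_Z)$. At most $2^{m+|Z|}$ points of $S$ have this property. The sample is independent of $A$, so it is one of these points with probability at most
$$2^{m+2\delta n-\ell-\varepsilon n}\le2^{1-7\varepsilon n/16}.$$
The total probability of rejection is at most $2^{-\varepsilon n/4}+2^{1-7\varepsilon n/16}$. $\square$
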